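\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}
\allowdisplaybreaks

\title{The Number of Counterfactuals Needed to Screen Experts\\ Honestly under Limited Liability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent A contract that compares rival forecasts can attract informed experts and deter uninformed maxmin experts. We ask how much of a forecast of $T$ binary events such a contract has to read. Suppose that honesty must be optimal whatever the rival says, that an expert can lose at most $1$, and that the contract reads at most $q$ predictions about histories that did not occur. Consider an uninformed expert who hesitates between two forecasts with triangular discrimination at least $\delta$, where $\delta\le 1/4$. In the worst case over such pairs, the largest fee that can be guaranteed to informed experts while deterring him is $\delta/\sqrt{\lceil T/(q+1)\rceil}$, up to absolute constants. Thus one counterfactual history suffices for a fee that does not vanish with the horizon, and a number of counterfactual predictions linear in $T$ is necessary, with any number of rivals. If payments are bounded on both sides, a linear number remains necessary when it is counted on average and a small constant gain from lying is tolerated.
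\end{abstract}

\section{Introduction}
\noindent A principal, Alice, wants to buy a forecast of a sequence of $T$ events from experts who may or may not know the odds. Such a forecast contains a prediction for every possible history, and all but $T$ of these predictions concern histories that never occur. This paper determines how many of those counterfactual predictions Alice must read if she wants to keep uninformed experts away and informed experts honest, using bounded fines.

Counterfactuals are a dividing line in the testing of a single expert. Foster and Vohra \cite{FV} showed that calibration can be achieved without knowledge, and the same is true of very general tests that pass the truth and use only the predictions made along the observed history \cite{OS09,Shmaya}. The test of Dekel and Feinberg \cite{DF} escapes this conclusion by using the whole forecast. With competing experts the line seems to disappear. The comparative tests of Al-Najjar and Weinstein \cite{AW}, Feinberg and Stewart \cite{FS} and Kavaler and Smorodinsky \cite{KS} need no counterfactuals.

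Competition also helps with contracts. Olszewski and Sandroni \cite{OS07} proved that a contract for a single expert that attracts the informed also attracts the completely uninformed. Barreras and Riascos \cite{BR} overcome this with two experts, by paying each a small fee plus the difference between his Brier score and his rival's. Honesty is then optimal whatever the rival says, and a maxmin expert who finds two given forecasts plausible rejects the offer. When the state is a sequence, however, this score involves every counterfactual prediction. The fee is also at most a constant times the squared Euclidean distance between the two forecasts, which can be exponentially small in $T$ even when they are nearly mutually singular.

We find how far both features can be improved. Normalize the expert's largest loss to $1$. With $T-1$ counterfactual predictions, Alice can offer a fee that depends only on the statistical distance between the two forecasts. With only $q<T$ of them, the best fee in the worst case is smaller by a factor of order $\sqrt{(q+1)/T}$. The impossibility covers every contract under which honesty is always optimal, including randomized, adaptive and discontinuous ones. So competition does not remove the need for counterfactuals once honesty and limited liability are both required.

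The closest earlier result is by Gokul, Hartline, Hu, Ullman and Wu \cite[Appendix A]{GHHUW}, who study truthful calibration measures and also report related independent work by Dewasurendra. They consider nonnegative truthful losses that use no counterfactuals. By peeling off one round at a time, they bound the loss from a constant misreport by a multiple of the truthful loss that does not depend on $T$. For $q=0$, fixed $\delta$ and payments bounded above, an inequality of this kind already limits the fee to order $T^{-1/2}$, and the last step of our impossibility proof is of the same type. Their argument does not cover contracts that read even one counterfactual. The main new step here is Lemma \ref{split}, which handles any number of them. The matching construction and the extension to approximate honesty also have no counterpart in \cite{GHHUW}. Indeed, in the calibration problem the impossibility disappears as soon as an exponentially small gain from lying is allowed.

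Two other lines of work are related. Dawid, Lauritzen and Parry \cite{DLP} characterize, under regularity conditions, the proper scoring rules that depend only on the probabilities of a fixed set of neighbors of the observed state. We borrow their use of homogeneous convex functions, which goes back to McCarthy and to Hendrickson and Buehler, and our construction is a mixture of rules on pairs in their sense. Li, Hartline, Shan and Wu \cite{LHSW} optimize bounded scoring rules when the whole report can be read.

\section{The Model}
Let $S=\{0,1\}^T$ be the set of states and $\Delta(S)$ the set of forecasts. A \emph{history} is a binary string $v$ of length $|v|\le T$. Write $[v]$ for the set of states that begin with $v$, and $a(v)$ for the probability of $[v]$ under a forecast $a$. For $|v|<T$, the \emph{prediction} of $a$ at $v$ is $a_v=a(v1)/a(v)$ if $a(v)>0$, and a blank symbol otherwise. Once the state $s$ is observed, the predictions at prefixes of $s$ are \emph{factual} and all others are \emph{counterfactual}.

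Before any outcome is observed, the expert announces a forecast $a$ and his rival announces $h$. A \emph{contract} is a randomized procedure that is given $s$, $h$ and the factual predictions of $a$. It may then read counterfactual predictions of $a$, choosing each in light of what it has seen, and it ends with a payment to the expert. Let $C(a,h,s)$ be the expected payment, assumed finite and measurable. The contract \emph{uses $q$ counterfactuals} if it never reads more than $q$ of them.\footnote{Access to the rival's announcement is unrestricted, which strengthens the negative results. The contract we construct reads at most $q$ counterfactual predictions of each expert.}

Write $E^f$ for the expectation over $s$ under $f$. The contract is \emph{honest} if
\begin{align*}
E^fC(f,h,\cdot)\ge E^fC(a,h,\cdot)\qquad\text{for all } f,a,h,
\end{align*}
and \emph{strictly honest} if the inequality is strict for $a\ne f$. It has \emph{fee} $\varepsilon>0$ if $E^fC(f,h,\cdot)\ge\varepsilon$ for all $f,h$, so that an informed expert is assured an expected payment of $\varepsilon$. It has \emph{liability $1$} if no payment is below $-1$. Since contracts can be rescaled, $\varepsilon$ should be read as the fee per unit of money that the expert can be made to lose.

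As in \cite{BR}, an uninformed expert has a set $\Theta\subseteq\Delta(S)$ of plausible forecasts and uses the maxmin criterion. He \emph{accepts} if there is a distribution $\xi$ over announcements such that
\begin{align*}
\inf_{f\in\Theta,\ h}\ \int E^fC(a,h,\cdot)\,\mathrm d\xi(a)>0,
\end{align*}
and otherwise he \emph{rejects}. Allowing the rival to randomize does not change the infimum.

We measure the disagreement between two forecasts by the triangular discrimination
\begin{align*}
d(f,g)=\frac12\sum_{s\in S}\frac{(f(s)-g(s))^2}{f(s)+g(s)}\in[0,1],\qquad 0/0=0 .
\end{align*}
It lies between the total variation distance and its square. Since $x+y\le(\sqrt x+\sqrt y)^2\le2(x+y)$, it is also within a factor of two of the squared Hellinger distance:
\begin{align}\label{hell}
1-\sum_s\sqrt{f(s)g(s)}=\tfrac12\|\sqrt f-\sqrt g\|_2^2\le d(f,g)\le\|\sqrt f-\sqrt g\|_2^2 .
\end{align}

\section{Main Result}
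For integers $T\ge1$ and $q\ge0$, let
\begin{align*}
N=\left\lceil \frac{T}{q+1}\right\rceil .
\end{align*}

\begin{proposition}\label{lower}
Let $0<\delta\le1/4$. There are forecasts $f,g$ with $d(f,g)\ge\delta$ such that the uninformed expert with $\Theta=\{f,g\}$ accepts every honest contract that uses $q$ counterfactuals, has liability $1$, and has a fee $\varepsilon\ge7\delta/\sqrt N$.
\end{proposition}

The idea is as follows. Suppose the stakes on some branch depend on what the expert predicts far along it. To keep him honest about whether the branch will be taken, Alice must make an offsetting payment when it is not taken, and she has to compute that payment from counterfactuals. But predictions far along the branch cannot affect his expected payment if, at any one of the intervening dates, he has declared them unreachable. With $q$ questions Alice cannot both check $q$ intervening dates and look beyond them. Consequently, on forecasts whose uncertain dates are $q+1$ periods apart, the contract behaves as a sum of $N$ separate scoring rules. An expert who is wrong by about $1/\sqrt N$ at each of these dates is badly wrong about the sequence, but he loses only a fraction of about $1/\sqrt N$ of each score.

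The expert needs no randomization, and his announcement does not depend on the contract. The proof treats $h$ as an arbitrary parameter, so it applies unchanged when $h$ lists the announcements of any number of rivals. No upper bound on payments is assumed.

\begin{proposition}\label{upper}
For any two distinct forecasts $f,g$, there is a strictly honest contract with payments in $[-1,1]$ and fee $\varepsilon=d(f,g)/(10\sqrt N)$ that is rejected by every uninformed expert with $\Theta\supseteq\{f,g\}$. It reads at most $q$ counterfactual predictions of each expert. When it is offered to both experts, Alice's total payment is always $2\varepsilon$.
\end{proposition}

As in \cite{BR}, this contract is a fee plus a difference of scores, and it is designed with knowledge of $f$ and $g$. Alice cuts the dates into $N$ blocks. After seeing the state, she picks at most one block and draws a decoy, an alternative way in which that block could have unfolded. The expert wins if his forecast favors the real block over the decoy, relative to the benchmark $(f+g)/2$, and loses if it favors the decoy.

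Together the propositions determine the trade-off. For a given pair, take the supremum of the fees of honest contracts that have liability $1$, use $q$ counterfactuals and are rejected by $\{f,g\}$. Let $\varepsilon^*(T,q,\delta)$ be the infimum of this quantity over pairs with $d(f,g)\ge\delta$. Then, for all $T$, $q$ and $0<\delta\le1/4$,
\begin{align*}
\frac{\delta}{10\sqrt{\lceil T/(q+1)\rceil}}\ \le\ \varepsilon^*(T,q,\delta)\ \le\ \frac{7\delta}{\sqrt{\lceil T/(q+1)\rceil}} .
\end{align*}
In particular, $T-1$ counterfactual predictions are as good as all $2^T-T-1$ of them, up to a constant factor in the worst-case fee. On the other hand, screening every such pair at fee $\varepsilon$ requires $q+1>T\varepsilon^2/(49\delta^2)$.

The proof of Proposition \ref{lower} rests on an exact cancellation, but the need for linearly many counterfactuals does not. Call a contract \emph{$\theta$-honest} if $E^fC(f,h,\cdot)\ge E^fC(a,h,\cdot)-\theta$ for all $f,a,h$. Say that it uses $q$ counterfactuals \emph{on average} if, for every $a,h,s$, the expected number it reads is at most $q$.

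\begin{proposition}\label{robust}
For all $\varepsilon,\delta\in(0,1)$ there are $\theta>0$ and $T_0$ with the following property. For each $T\ge T_0$ there are forecasts $f,g$ with $d(f,g)\ge\delta$ such that the uninformed expert with $\Theta=\{f,g\}$ accepts every $\theta$-honest contract that has payments in $[-1,1]$, has fee $\varepsilon$, and uses $\theta T$ counterfactuals on average.
\end{proposition}

Here too the number of rivals is arbitrary, and $\delta$ may be close to $1$, so the two forecasts may be nearly mutually singular.

Some honesty requirement is essential, and this explains the contrast with comparative tests. Turn the normalized likelihood ratio of \cite{KS} into the contract
\begin{align*}
C(a,h,s)=\varepsilon+\frac12\cdot\frac{a(s)-h(s)}{a(s)+h(s)} .
\end{align*}
It has liability $1$ and uses no counterfactuals. Direct calculation gives $E^fC(f,h,\cdot)=\varepsilon+d(f,h)/2$ and $E^fC(a,f,\cdot)=\varepsilon-d(f,a)/2$. By \eqref{hell}, $d(f,a)+d(g,a)\ge d(f,g)/4$ for every $a$. Hence $\{f,g\}$ rejects whenever $\varepsilon<d(f,g)/16$, at any horizon. By Proposition \ref{robust}, this is possible only because some informed experts gain a nonvanishing amount by lying.

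\section{Conclusion}
A rival makes screening possible, but it does not make counterfactuals dispensable. For honest contracts with limited liability, $q$ counterfactual predictions have the same effect on the worst-case fee, up to constants, as dividing the horizon by $q+1$. When counterfactuals are counted on average or honesty is approximate, we have shown for bounded payments that the threshold is still linear in the horizon. We have not determined the best fee below that threshold in those two variants.

\section{Appendix}
For a nonnegative measure $\mu$ on $S$, let $|\mu|$ be its total mass, $\mu(v)$ the mass of $[v]$, and $\mu^v$ its restriction to $[v]$. Let $e_v$ be the point mass on the state $v0\cdots0$. Given a bounded function $R:\Delta(S)\times S\to\mathbb R$ and $\mu\neq0$, write $R(\mu)$ for the vector $R(\mu/|\mu|,\cdot)$. Define
\begin{align*}
G(\mu)=\sup_{a\in\Delta(S)}\langle\mu,R(a)\rangle .
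\end{align*}
The function $G$ is convex, Lipschitz and positively homogeneous of degree one.

In the three lemmas, $C$ is an honest contract that has liability $1$ and uses $q$ counterfactuals, $h$ is fixed, and $R(a,s)=1+C(a,h,s)\ge0$. This $R$ is bounded, because honesty at the uniform forecast $U$ gives $2^{-T}R(a,s)\le\langle U,R(U)\rangle$. Honesty also gives $G(\mu)=\langle\mu,R(\mu)\rangle$, so $R(\mu)$ is a subgradient of $G$ at $\mu$.

The first lemma combines the envelope formula with the fact that a decision tree of depth $q$ computes a polynomial of degree at most $q$; see \cite{BdW}.

\begin{lemma}\label{split}
Let $k\ge q$ and let $u$ be a history with $|u|+k\le T$. Let $\beta$ be a nonnegative measure that vanishes on $[u]$, and let $\gamma,\gamma'$ be nonnegative measures of equal mass supported on $[u0^k]$. Then
\begin{align*}
G(\beta+\gamma)-G(\gamma)=G(\beta+\gamma')-G(\gamma').
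\end{align*}
\end{lemma}

\begin{proof}
We may assume $|\gamma|>0$. Put $F(\nu)=G(\beta+\nu)-G(\nu)$. For $\nu\ne0$, the function $r\mapsto G(\nu+r\beta)$ is convex and Lipschitz, and $\langle\beta,R(\nu+r\beta)\rangle$ is a subgradient of it at $r$. Therefore
\begin{align}\label{envelope}
F(\nu)=\int_0^1\langle\beta,R(\nu+r\beta)\rangle\,\mathrm dr .
\end{align}

Let $u_i=u0^{i-1}$ for $1\le i\le k$, and fix $\kappa\in(0,1)$. For $z=(z_0,\dots,z_k)\in\{0,1\}^{k+1}$, define a measure $\gamma_z$ of mass $|\gamma|$ on $[u]$ by the following conditional probabilities.
\begin{itemize}
\item After $u_i$, the next outcome is $0$ with probability $1$ if $z_i=0$, and with probability $\kappa$ if $z_i=1$.
\item After $u_i1$, all outcomes are $0$.
\item After $u0^k$, the conditional law is $\gamma/|\gamma|$ if $z_0=0$, and $\gamma'/|\gamma|$ if $z_0=1$.
\end{itemize}
For $i\ge1$, let $D_i$ consist of $u_i$ and the histories that begin with $u_i1$. Let $D_0$ consist of the histories that begin with $u0^k$. These sets partition the histories that begin with $u$.

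Fix $r\ge0$ and consider the forecast proportional to $\gamma_z+r\beta$. Its predictions outside $D_0\cup\dots\cup D_k$ do not depend on $z$. Since $\kappa>0$, the histories $u_1,\dots,u_k$ and $u0^k$ always have positive mass. Hence the predictions in $D_i$, including whether they are blank, depend on $z$ only through $z_i$.

Now fix $s\notin[u]$ and the outcome of Alice's randomization. The factual predictions do not depend on $z$, and each counterfactual prediction is determined by at most one bit of $z$. So the payment is computed by a decision tree that reads at most $q\le k$ of the $k+1$ bits. Each leaf of this tree is a subcube with a free coordinate, and the sign $\chi(z)=(-1)^{z_0+\dots+z_k}$ sums to zero over such a subcube. Averaging over the randomization gives $\sum_z\chi(z)R(\gamma_z+r\beta)(s)=0$. Since $\beta$ vanishes on $[u]$, equation \eqref{envelope} yields
\begin{align*}
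\sum_z\chi(z)F(\gamma_z)=0 .
\end{align*}
Pair the terms that differ only in $z_0$, and let $\kappa\to0$. If $z_i=1$ for some $i\ge1$, the two measures in the pair are within $2\kappa|\gamma|$ of each other in $\ell_1$, so their contribution tends to zero. The only other pair contributes $F(\gamma)-F(\gamma')$, which must therefore vanish.
\end{proof}

Let $n\ge1$ and $k\ge0$ satisfy $(n-1)(k+1)<T$. Call the dates $1+j(k+1)$, for $0\le j<n$, \emph{active}. Let $S_0$ be the set of states whose outcomes at all other dates are $0$. Let $A$ be the set of prefixes of states in $S_0$ that have length $j(k+1)$ for some $0\le j<n$. For $v\in A$ and $x,y\ge0$, put
\begin{align*}
H_v(x,y)=xG(e_{v0})+yG(e_{v1})-G(xe_{v0}+ye_{v1}).
\end{align*}
Each $H_v$ is concave, homogeneous, Lipschitz and nonnegative, and it vanishes on both axes.

\begin{lemma}\label{chain}
If $k\ge q$, then every nonnegative measure $\mu$ supported on $S_0$ satisfies
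\begin{align*}
G(\mu)=\sum_{s\in S_0}\mu(s)G(e_s)-\sum_{v\in A}H_v\big(\mu(v0),\mu(v1)\big).
\end{align*}
\end{lemma}

\begin{proof}
Let $v\in A$, $x=\mu(v0)$ and $y=\mu(v1)$. We claim that
\begin{align}\label{step}
G(\mu^v)=G(\mu^{v0})+G(\mu^{v1})-H_v(x,y).
\end{align}
If $|v|=(n-1)(k+1)$, then $\mu^{v0}=xe_{v0}$ and $\mu^{v1}=ye_{v1}$, and \eqref{step} is the definition of $H_v$. Otherwise $\mu^{vi}=\mu^{vi0^k}$ and $vi0^k\in A$ for $i=0,1$. Lemma \ref{split}, applied with $u=v1$ and then with $u=v0$, gives
\begin{align*}
G(\mu^{v0}+\mu^{v1})-G(\mu^{v1})&=G(\mu^{v0}+ye_{v1})-yG(e_{v1}),\\
G(\mu^{v0}+ye_{v1})-G(\mu^{v0})&=G(xe_{v0}+ye_{v1})-xG(e_{v0}).
\end{align*}
Adding these proves \eqref{step}. Summing \eqref{step} over $v\in A$, the intermediate terms cancel and the lemma follows.
\end{proof}

For $s\in S_0$, let $A(s)$ be the set of prefixes of $s$ that lie in $A$. The next lemma shows that limited liability can be imposed on each date separately.

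\begin{lemma}\label{positive}
Let $k\ge q$. There are a function $c:S_0\to[0,\infty)$ and convex, homogeneous, coordinatewise nondecreasing functions $K_v:[0,\infty)^2\to[0,\infty)$ such that
\begin{align}\label{GK}
G(\mu)=\langle\mu,c\rangle+\sum_{v\in A}K_v\big(\mu(v0),\mu(v1)\big)
\end{align}
for all nonnegative $\mu$ supported on $S_0$. Moreover, if a forecast $a$ has support exactly $S_0$, there are vectors $\sigma_v=(\sigma_v(0),\sigma_v(1))\ge0$ such that, for all $s\in S_0$ and $v\in A$,
\begin{align}\label{RK}
R(a,s)=c(s)+\sum_{w\in A(s)}\sigma_w(s_{|w|+1}),\qquad \sigma_v\cdot(1-a_v,a_v)=K_v(1-a_v,a_v).
\end{align}
\end{lemma}

\begin{proof}
The limits $L_v(0)=\lim_{t\downarrow0}H_v(t,1)/t$ and $L_v(1)=\lim_{t\downarrow0}H_v(1,t)/t$ exist and are finite, because $H_v$ is concave and Lipschitz. Put
\begin{align*}
K_v(x,y)=L_v(0)x+L_v(1)y-H_v(x,y),\qquad c(s)=G(e_s)-\sum_{v\in A(s)}L_v(s_{|v|+1}).
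\end{align*}
Then \eqref{GK} is a restatement of Lemma \ref{chain}. For $x>0$, the convex function $y\mapsto K_v(x,y)$ has right derivative $0$ at $y=0$, so it is nondecreasing. The same holds with the coordinates exchanged, and by continuity on the axes. As $K_v(0,0)=0$, it follows that $K_v\ge0$.

A forecast $a$ with support $S_0$ is an interior point of $[0,\infty)^{S_0}$, and the restriction of $R(a)$ to $S_0$ is a subgradient of \eqref{GK} at $a$. At an interior point, the subdifferential of a sum of convex functions of linear forms is the sum of the corresponding subdifferentials \cite[Theorems 23.8 and 23.9]{Rock}. This gives the first identity in \eqref{RK}, where $\sigma_v$ is a subgradient of $K_v$ at $(a(v0),a(v1))$. Monotonicity gives $\sigma_v\ge0$, and homogeneity gives the second identity.

It remains to show that $c(s)\ge0$. Choose $a$ with support $S_0$ that gives conditional probability $t$ to the outcome $s_{|v|+1}$ at every $v\in A(s)$. If $s_{|v|+1}=1$, homogeneity makes $\sigma_v(1)$ a subgradient of $y\mapsto K_v(1,y)$ at $t/(1-t)$. As $t\downarrow0$, it tends to the right derivative at $0$, which is $0$. The case $s_{|v|+1}=0$ is symmetric. Hence $c(s)=\lim_{t\downarrow0}R(a,s)\ge0$.
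\end{proof}

\noindent\textbf{PROOF OF PROPOSITION \ref{lower}}
\begin{proof}
Let $\alpha=2\delta\le1/2$. If $N=1$, take $f=e_0$ and $g=(1-\alpha)e_0+\alpha e_1$, so that $d(f,g)\ge\alpha/2=\delta$. Announcing $f$ pays at least $\varepsilon$ in the state $0\cdots0$ and at least $-1$ in every other state. It therefore guarantees $(1-2\delta)(1+7\delta)-1>0$.

Now let $N\ge2$. Take $n=N$ and $k=q$, and define
\begin{align*}
\eta=\sqrt{1-4^{-1/(N-1)}}\le\sqrt{\frac{\ln4}{N-1}}\le\sqrt{\frac3N},\qquad\lambda=\frac{1-\eta}{1+\eta}.
\end{align*}
Let $\beta$ and $\pi^0$ be the uniform distributions on $S_0\cap[0]$ and $S_0\cap[1]$. Let $\pi^\pm$ be the distribution on $S_0\cap[1]$ under which the last $N-1$ active outcomes are independent with mean $(1\pm\eta)/2$. Put
\begin{align*}
f=(1-\alpha)\beta+\alpha\pi^+,\qquad g=(1-\alpha)\beta+\alpha\pi^- .
\end{align*}
By \eqref{hell}, $d(f,g)=\alpha\,d(\pi^+,\pi^-)\ge\alpha\big(1-(1-\eta^2)^{(N-1)/2}\big)=\delta$.

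The uninformed expert slightly understates the probability of the branch about which he is unsure. He announces
\begin{align*}
a=(1-p)\beta+p\pi^0,\qquad p=\frac{\alpha\lambda}{1-\alpha+\alpha\lambda}.
\end{align*}
Fix any $h$ and apply Lemma \ref{positive} to $a$. Let $\pi$ be $\pi^+$ or $\pi^-$, and write $\emptyset$ for the empty history. Put
\begin{align*}
X=\langle\beta,R(a)\rangle,\qquad Y=\sigma_\emptyset(1)+\langle\pi,c\rangle+\sum_{v\in A\setminus\{\emptyset\}}K_v\big(\pi(v0),\pi(v1)\big).
\end{align*}
The forecasts $a$ and $\beta$ make the same predictions after the first outcome $0$. So \eqref{RK} gives
\begin{align*}
X=\sigma_\emptyset(0)+\langle\beta,c\rangle+\sum_{v\in A\setminus\{\emptyset\}}K_v\big(\beta(v0),\beta(v1)\big),
\end{align*}
and also $K_\emptyset(1-p,p)=(1-p)\sigma_\emptyset(0)+p\sigma_\emptyset(1)$. Using \eqref{GK} and the fee promised to an informed expert who knows the odds to be $(1-p)\beta+p\pi$, we get
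\begin{align}\label{fee}
(1-p)X+pY=G\big((1-p)\beta+p\pi\big)\ge1+\varepsilon .
\end{align}

Let $v\in A\setminus\{\emptyset\}$ with $\pi(v)>0$. Then $a_v=1/2$, so $\sigma_v(0)+\sigma_v(1)=K_v(1,1)$. Since $\sigma_v\ge0$ and $K_v$ is nondecreasing and homogeneous,
\begin{align*}
\sigma_v\cdot(1-\pi_v,\pi_v)\ge\frac{1-\eta}2K_v(1,1)=\lambda K_v\Big(\frac{1+\eta}2,\frac{1+\eta}2\Big)\ge\lambda K_v(1-\pi_v,\pi_v).
\end{align*}
Multiply by $\pi(v)$ and sum over $v$. As $c$ and $\sigma_\emptyset$ are nonnegative, \eqref{RK} gives $\langle\pi,R(a)\rangle\ge\lambda Y$. Hence, by the choice of $p$ and by \eqref{fee},
\begin{align*}
\big\langle(1-\alpha)\beta+\alpha\pi,R(a)\big\rangle&\ge(1-\alpha)X+\alpha\lambda Y\\
&=(1-\alpha+\alpha\lambda)\big((1-p)X+pY\big)\ge(1-\alpha+\alpha\lambda)(1+\varepsilon).
\end{align*}
The right side does not depend on $h$. It exceeds $1$ because
\begin{align*}
\frac1{1-\alpha+\alpha\lambda}-1=\frac{2\alpha\eta}{1+\eta-2\alpha\eta}\le4\delta\eta\le\frac{4\sqrt3\,\delta}{\sqrt N}<\varepsilon .
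\end{align*}
Since $C=R-1$, the uninformed expert accepts.
\end{proof}

\noindent\textbf{PROOF OF PROPOSITION \ref{upper}}
\begin{proof}
Choose $0=t_0<t_1<\dots<t_N=T$ with $t_j-t_{j-1}\le q+1$, and write $s^j$ for the prefix of $s$ of length $t_j$. Let $m=(f+g)/2$. For histories with $m(v)>0$, put
\begin{align*}
M(v)=\frac{f(v)-g(v)}{f(v)+g(v)}\in[-1,1],
\end{align*}
so that $f(v)/m(v)=1+M(v)$ and $g(v)/m(v)=1-M(v)$. If $|v|=t_{j-1}$ and $m(v)>0$, let $X_v$ be the set of extensions $x$ of $v$ with $|x|=t_j$ and $m(x)>0$. For $x,y\in X_v$, put
\begin{align*}
W(x,y)=\frac{m(y)}{m(v)}\,|M(x)-M(y)|,\qquad W(x)=\sum_{y\in X_v}W(x,y)\le2 .
\end{align*}
Set $W(x)=0$ if $m(x)=0$. For $1\le j\le N$, call the history $s^{j-1}$ \emph{live} if $m(s^{j-1})>0$ and $\sum_{1\le i<j}W(s^i)^2<4$.

\medskip\noindent\emph{The score.} Along any state, the indices $j$ for which $s^{j-1}$ is live form an initial segment, and the sum of $W(s^j)^2$ over them is less than $8$. By the Cauchy--Schwarz inequality, the sum of $W(s^j)$ over them is at most $\sqrt{8N}$.\footnote{This is the familiar argument bounding the variation of a bounded martingale by order $\sqrt N$; see \cite{MZ}. Stopping makes the bound hold along every path.} So, after observing $s$, Alice can select each pair $(j,y)$ with $s^{j-1}$ live and $s^j,y\in X_{s^{j-1}}$ with probability $W(s^j,y)/\sqrt{8N}$. With the remaining probability she selects nothing, and the score is $0$. If she selects $(j,y)$, the score of the announcement $a$ is $b_a(s^j,y)$, where
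\begin{align*}
b_a(x,y)=\operatorname{sign}\Big(\frac{a(x)}{m(x)}-\frac{a(y)}{m(y)}\Big),\qquad\operatorname{sign}0=0 .
\end{align*}
The number $a(s^j)$ is determined by factual predictions. To find $a(y)$, she also needs the predictions at the prefixes of $y$ of lengths $t_{j-1}+1,\dots,t_j-1$, and there are at most $q$ of these.

Let $Q(a,s)$ be the expected score. Since $b_a$ is antisymmetric, every forecast $\pi$ satisfies
\begin{align}\label{Q}
E^\pi Q(a,\cdot)=\frac1{2\sqrt{8N}}\sum_{v\text{ live}}\ \sum_{x,y\in X_v}\frac{m(x)m(y)}{m(v)}\,|M(x)-M(y)|\Big(\frac{\pi(x)}{m(x)}-\frac{\pi(y)}{m(y)}\Big)b_a(x,y).
\end{align}
Each term is maximized by $a=\pi$, so $Q$ is a proper scoring rule. Equation \eqref{Q} also shows that $E^mQ(a,\cdot)=0$ for all $a$, and that
\begin{align*}
E^fQ(f,\cdot)=E^gQ(g,\cdot)=\frac V{\sqrt{8N}},\qquad V=\frac12\sum_{v\text{ live}}\ \sum_{x,y\in X_v}\frac{m(x)m(y)}{m(v)}\big(M(x)-M(y)\big)^2 .
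\end{align*}

\medskip\noindent\emph{A lower bound on $V$.} Draw $s$ from $m$. Then $M_j=M(s^j)$ is a martingale with $M_0=0$, $|M_j|\le1$ and $E^mM_N^2=d(f,g)$. Let $\tau$ be the first $j$ with $\sum_{i\le j}W(s^i)^2\ge4$, or $N$ if there is none. The history $s^{j-1}$ is live exactly when $j\le\tau$. Orthogonality of martingale increments therefore gives $V=E^mM_\tau^2$.

By Jensen's inequality, $W(x)^2\le\sum_{y\in X_v}\frac{m(y)}{m(v)}(M(x)-M(y))^2$, so $E^m\sum_{j\le\tau}W(s^j)^2\le2V$. Markov's inequality then gives $m(\tau<N)\le V/2$. It follows that
\begin{align*}
d(f,g)=E^mM_N^2\le E^mM_\tau^2+m(\tau<N)\le\tfrac32V .
\end{align*}
With $\varepsilon=d(f,g)/(10\sqrt N)$, this says that $V/\sqrt{8N}\ge10\varepsilon/(3\sqrt2)$.

\medskip\noindent\emph{The contract.} To make honesty strict, we add a small multiple of
\begin{align*}
B(a,s)=-\frac1T\sum_{t=1}^T\big(s_t-a_{s_1\cdots s_{t-1}}\big)^2\in[-1,0],
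\end{align*}
where blank predictions are read as $1/2$. This score uses no counterfactuals. Its expected loss from announcing $a$ under $\pi$, relative to announcing $\pi$, is $\frac1T\sum_{|v|<T}\pi(v)(\pi_v-a_v)^2$. By induction on the length of histories, this vanishes only if $a=\pi$.

Alice applies the same selection $(j,y)$ to both experts and pays so that
\begin{align*}
C(a,h,s)=\varepsilon+\frac49\big(Q(a,s)-Q(h,s)\big)+\frac{\varepsilon}{25}\big(B(a,s)-B(h,s)\big),
\end{align*}
with the realized scores in place of $Q$. The contract is strictly honest and has fee $\varepsilon$. Its payments are at most $\frac1{10}+\frac89+\frac1{250}<1$ in absolute value, and the payments to the two experts add up to $2\varepsilon$. Finally, $E^mQ(a,\cdot)=0$ implies that every announcement $a$ satisfies
\begin{align*}
\frac12E^fC(a,f,\cdot)+\frac12E^gC(a,g,\cdot)\le\varepsilon\Big(1-\frac{40}{27\sqrt2}+\frac1{25}\Big)<0 .
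\end{align*}
Integrating against any $\xi$ shows that an uninformed expert with $\Theta\supseteq\{f,g\}$ rejects.
\end{proof}

\noindent\textbf{PROOF OF PROPOSITION \ref{robust}}
\begin{proof}
Let $\eta=\varepsilon/100$, and choose $n$ such that $(1-\eta^2)^{n/2}\le1-\delta$. Choose a large integer $J$, and then a small $\theta>0$, such that
\begin{align*}
\zeta=8n\theta+4J\theta+8/J\qquad\text{satisfies}\qquad8n\zeta+2\theta\le\varepsilon/2 .
\end{align*}
Let $T\ge T_0=4n$ and $k=\lfloor T/n\rfloor-1\ge T/(2n)$, and define $S_0$ and $A$ from $n$ and $k$. Let $f$ and $g$ be the forecasts on $S_0$ whose active outcomes are independent with means $(1+\eta)/2$ and $(1-\eta)/2$. By \eqref{hell}, $d(f,g)\ge\delta$.

Fix a contract as in the statement and any $h$. Define $G$ and $H_v$ from $R(a,s)=C(a,h,s)\in[-1,1]$. Then $|G(\mu)|\le|\mu|$, $G\ge\varepsilon$ on $\Delta(S)$, and $\langle\mu,R(\mu)\rangle\ge G(\mu)-\theta|\mu|$.

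\medskip\noindent\emph{An approximate form of Lemma \ref{split}.} Let $u,\beta,\gamma,\gamma'$ and $F$ be as in that lemma and its proof, with the present $k$. We claim that
\begin{align}\label{approx}
|F(\gamma)-F(\gamma')|\le\zeta\,(|\beta|+|\gamma|).
\end{align}
By homogeneity, assume that $|\beta|+|\gamma|=1$ and $|\gamma|>0$. For a nonnegative measure $\nu$ of mass $|\gamma|$ and for $0\le j\le J$, put $\mu_j=\nu+(j/J)\beta$ and $r_j=\langle\beta,R(\mu_j)\rangle\in[-1,1]$. From $G(\mu_{j+1})\ge\langle\mu_{j+1},R(\mu_j)\rangle$ and $G(\mu_j)\ge\langle\mu_j,R(\mu_{j+1})\rangle$ we get
\begin{align*}
\frac{r_j}J-\theta\le G(\mu_{j+1})-G(\mu_j)\le\frac{r_{j+1}}J+\theta .
\end{align*}
Summing over $j$ shows that $\widetilde F(\nu)=\frac1J\sum_{j<J}r_j$ is within $J\theta+2/J$ of $F(\nu)$.

We now use the standard sensitivity argument for randomized decision trees \cite{BdW}. For $1\le i\le k$, let $\nu_i$ be the measure $\gamma_z$ in which only $z_i$ equals $1$, and let $\nu_i'$ be the one in which only $z_0$ and $z_i$ equal $1$. Fix $s\notin[u]$ and $r\ge0$. Run the contract, with the same randomization, on the forecasts proportional to $\gamma+r\beta$ and to $\nu_i+r\beta$. The two payments agree unless the first run reads a prediction in $D_i$. The sets $D_i$ are disjoint and contain only counterfactual histories, so the probabilities of these $k$ events add up to at most $\theta T$. Payments differ by at most $2$, and hence
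\begin{align*}
\frac1k\sum_{i=1}^k|\widetilde F(\gamma)-\widetilde F(\nu_i)|\le\frac{2\theta T}k\le4n\theta .
\end{align*}
It follows that $\frac1k\sum_i|F(\gamma)-F(\nu_i)|\le4n\theta+2J\theta+4/J=\zeta/2$. The same bound holds for $\gamma'$ and the $\nu_i'$. As $\kappa\to0$ we have $F(\nu_i)-F(\nu_i')\to0$, which proves \eqref{approx}.

\medskip\noindent\emph{The function $G$ is nearly affine between $f$ and $g$.} For a forecast $\mu$ supported on $S_0$, put
\begin{align*}
\ell(\mu)=\sum_{s}\mu(s)G(e_s),\quad H(\mu)=\sum_{v\in A}H_v\big(\mu(v0),\mu(v1)\big),\quad\Lambda(\mu)=\frac12\sum_{v\in A}\mu(v)H_v(1,1).
\end{align*}
Repeat the proof of Lemma \ref{chain} with \eqref{approx} in place of Lemma \ref{split}. The error in \eqref{step} is at most $2\zeta\mu(v)$, and $\sum_{v\in A}\mu(v)=n$. Thus
\begin{align*}
|G(\mu)-\ell(\mu)+H(\mu)|\le2n\zeta ,
\end{align*}
and in particular $H(\mu)\le2+2n\zeta\le3$.

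Each $H_v$ is concave and nonnegative on the whole quadrant, so it is coordinatewise nondecreasing. If $\mu$ is a mixture of $f$ and $g$, its predictions on $A$ lie between $(1-\eta)/2$ and $(1+\eta)/2$. Hence $(1-\eta)\Lambda(\mu)\le H(\mu)\le(1+\eta)\Lambda(\mu)$, and so $|H(\mu)-\Lambda(\mu)|\le3\eta/(1-\eta)\le6\eta$. On the segment from $f$ to $g$, the function $G$ is therefore within $\rho=6\eta+2n\zeta$ of the linear function $\ell-\Lambda$.

\medskip\noindent\emph{The announcement.} Let the uninformed expert announce $a=(f+g)/2$. Then
\begin{align*}
\langle f,R(a)\rangle=2\langle a,R(a)\rangle-\langle g,R(a)\rangle&\ge2G(a)-G(g)-2\theta\\
&\ge G(f)-4\rho-2\theta\ge\varepsilon-24\eta-8n\zeta-2\theta\ge\varepsilon/4 .
\end{align*}
The same bound holds under $g$. Since $h$ was arbitrary, he accepts.
\end{proof}

\end{document}
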